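# Localization on Signed Graphs: the Worst Case Is Unfrustrated

Claude

*Autonomous unpublished manuscript*

## Abstract

Watanabe proved that whether the signs of a binary model force a unique fixed point of loopy Belief Propagation (LBP) is decided by its unfrustrated subgraphs. We show that such subgraphs also govern the true distribution. Given any pairwise graphical model and any test function, the model is a mixture of attractive Ising models on its unfrustrated parts, each of which gives the function the same mean. Hence, among all binary models with given signs and bounded strengths, the worst relaxation time, entropy factorization constant, correlation and susceptibility are exactly those of an unfrustrated subgraph. This holds at every temperature. We give two applications. First, whenever signs and strengths guarantee a unique LBP fixed point, and the total strength at each vertex is bounded, the Gibbs sampler mixes in polynomial time. Second, we find the exact worst-case thresholds for Gibbs uniqueness and optimal mixing on the triangular, kagome and fully frustrated square lattices.

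## 1 Introduction

Guarantees for inference in a graphical model usually treat each edge as if it acted in the worst possible direction. On a frustrated cycle, one with an odd number of repulsive edges, the edges cannot all do so at once. Watanabe [1] made this precise for LBP. He showed that the fixed point is unique for all interactions of prescribed signs if and only if the bouquet of two positive loops is not a signed minor. Call a subgraph *balanced* if it has no frustrated cycle. His condition then says that no connected balanced subgraph has two independent cycles.

That theorem concerns binary variables, unrestricted strengths and the Bethe approximation. Its author proposed combining signs with strengths, and passing to many states. Behind these problems lies a further one: does the benefit of frustration belong to the approximation only, or to the distribution that we want to compute?

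We prove that it belongs to the distribution, and we identify it exactly. Our main result, Theorem 2, decomposes any pairwise model into attractive binary models while preserving the mean of a chosen function. The pieces use only balanced sets of the original edges, at their original strengths. Functional inequalities therefore pass from attractive models to frustrated and multi-state models with no loss in the constants.

The idea of a mean-preserving decomposition comes from the localization lemma of convex geometry [5], and the use of extreme points from [6]. Eldan, Koehler and Zeitouni [7] brought the idea to Ising models. Their pieces have interaction matrices of rank one and do not retain the graph. Ours retain the graph, the signs and the strengths, and so lead to equalities.

Section 2 fixes notation and recalls known facts. Section 3 states the results, Section 4 proves them, and Section 5 discusses their limits.

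## 2 Pairwise models, the Gibbs sampler and LBP

Let $G=(V,E)$ be a simple graph with $n$ vertices, and let $N_i$ be the set of neighbors of $i$. Each variable $x_i$ takes finitely many values, and

$$p(x)=\frac1Z\prod_{ij\in E}\psi_{ij}(x_i,x_j)\prod_{i\in V}\psi_i(x_i),\qquad \psi_{ij}>0,\quad \psi_i\ge0,\quad\psi_i\not\equiv0. \tag{1}$$

We write $p(f)$ for the mean of $f$. The binary (Ising) model on $\{\pm1\}^V$ is

$$\mu_{J,h}(\sigma)\propto\exp\Big(\sum_{ij\in E}J_{ij}\sigma_i\sigma_j\Big)\prod_{i\in V}(1+\sigma_i\tanh h_i),\qquad h\in[-\infty,\infty]^V .$$

A vertex is *free* if $h_i$ is finite and *frozen* otherwise. We regard $J$ as a symmetric matrix with zero diagonal. A *gauge transformation* replaces $\sigma_i$ by $\tau_i\sigma_i$, where $\tau\in\{\pm1\}^V$. The models with the signs of $J$ and at most its strengths form the class

$$\mathcal C(J)=\{\mu_{J',h}:\ J'_{ij}\text{ lies in the closed interval between }0\text{ and }J_{ij},\ h\text{ arbitrary}\}.$$

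### 2.1 The Gibbs sampler

The Gibbs sampler repeatedly resamples a uniformly chosen variable given the others. For $f>0$ put $\mathrm{Ent}_pf=p(f\log f)-p(f)\log p(f)$. Let $\mathrm{Var}_i$ and $\mathrm{Ent}_i$ be taken conditionally on all variables except $x_i$. Define $T(p)$ and $K(p)$ as the least nonnegative constants such that, for all $f$,

$$\mathrm{Var}_pf\le T(p)\sum_ip(\mathrm{Var}_if),\qquad \mathrm{Ent}_pf\le K(p)\sum_ip(\mathrm{Ent}_if). \tag{2}$$

The relaxation time is $nT(p)$, and each step contracts the relative entropy by the factor $1-1/(nK(p))$. Thus the sampler mixes in $O(K(p)\,n\log n)$ steps when all nonzero probabilities are at least $e^{-\mathrm{poly}(n)}$.

We use three standard facts; see, e.g., [8].

* **(F1)** For fixed $f$, the sums in (2) are concave in $p$.
* **(F2)** If $c_1p'\le p\le c_2p'$ with $c_1>0$, then $K(p)\le(c_2/c_1)K(p')$.
* **(F3)** We have $T\le K$, and $K\le1$ for a single variable. For a product of independent blocks, each constant is the maximum of its values on the blocks.

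The first two follow from the formulas $p(\mathrm{Var}_if)=\min_gp((f-g)^2)$ and $p(\mathrm{Ent}_if)=\min_{g>0}p(f\log(f/g)-f+g)$, where $g$ does not depend on $x_i$. The same formulas with constant $g$ give $\mathrm{Var}_p$ and $\mathrm{Ent}_p$.

For $u\ne v$, the *influence* $I_p(u,v)$ is the largest total variation distance between the conditional laws of $x_v$ given two values of $x_u$.

### 2.2 Attractive models

The letter $A$ always denotes attractive interactions, $A_{ij}\ge0$. We write $\langle\cdot\rangle_A$ for the mean under $\mu_{A,0}$, and set

$$\chi(A)=\lambda_{\max}\big(\langle\sigma_u\sigma_v\rangle_A\big)_{u,v\in V},\qquad \bar T(A)=\sup_hT(\mu_{A,h}),\qquad \bar K(A)=\sup_hK(\mu_{A,h}).$$

By Griffiths' inequalities, $\langle\sigma_u\sigma_v\rangle_A$ is nonnegative and increasing in $A$, and so is $\chi(A)$.

**Theorem 1** (Ding, Song and Sun [9]). *For all $h$ and $u\neq v$, the model $\mu=\mu_{A,h}$ satisfies $I_\mu(u,v)\le\langle\sigma_u\sigma_v\rangle_A$ and $0\le\mathrm{Cov}_\mu(\sigma_u,\sigma_v)\le\langle\sigma_u\sigma_v\rangle_A$.*

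In particular, the covariance matrix satisfies $\|\mathrm{Cov}(\mu_{A,h})\|\le\chi(A)$.

### 2.3 LBP and non-backtracking walks

Put $t_{ij}=\tanh A_{ij}$. The LBP fixed points of $\mu_{A,0}$ correspond to the solutions of

$$\eta_{i\to j}=\sum_{k\in N_i\setminus j}\operatorname{artanh}(t_{ki}\tanh\eta_{k\to i}). \tag{3}$$

The derivative of the right side at $0$ is the weighted non-backtracking matrix $\mathcal B_A$. Its entry at $(i\to j,\,k\to i)$ is $t_{ki}$ for $k\ne j$, and its other entries are zero. We write $\rho(A)$ for its spectral radius. The graph zeta function of [1, 4] is $\det(I-\mathcal B_A)^{-1}$.

## 3 Signed graphs and their attractive parts

### 3.1 Existing conditions

Mooij and Kappen [2] proved that LBP has a unique fixed point if $\rho(|J|)<1$. This condition ignores the signs, as do that of Heskes [3] and the tree thresholds for counting and sampling [11, 12]. The classical comparison of a spin glass with the ferromagnet $|J|$ [13] ignores them too. Theorem 1 and its recent extensions [14, 15] are sharp on each graph, but concern ferromagnets. Mossel and Sly [12] pointed to non-monotone models as a major obstacle for methods like theirs.

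Spectral conditions do use signs [7, 16]. The strongest that we know is that of Guo, Spielman and Zhang [17], which gives $T\le(1-\lambda)^{-1}$ when $\lambda=\lambda_{\max}(\tanh J_{ij})<1$. Such conditions are well suited to dense spin glasses, where our results do not replace them. They apply only at high temperature, and they do not locate the threshold on a given sparse graph.

### 3.2 Statement of the main results

For two configurations $a,b$ of the model (1), define

$$J^{ab}_{ij}=\frac14\log\frac{\psi_{ij}(a_i,a_j)\,\psi_{ij}(b_i,b_j)}{\psi_{ij}(a_i,b_j)\,\psi_{ij}(b_i,a_j)},\qquad A^{ab}_{ij}=\max\{J^{ab}_{ij},0\}.$$

**Definition 1.** The matrices $A^{ab}$ are the *attractive parts* of the model, and $\mathcal A$ is the set of them. A *needle* is the law of a configuration $x$ obtained as follows, for some $a,b,h$. Draw $\sigma$ from $\mu_{A^{ab},h}$, and put $x_i=a_i$ if $\sigma_i=1$ and $x_i=b_i$ otherwise.

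For a binary model and $b=-a$, we have $A^{ab}_{ij}=\max\{a_ia_jJ_{ij},0\}$. This keeps the edges satisfied by $a$ and deletes the rest. Every balanced subgraph is contained in a subgraph of this form.

**Theorem 2** (Main theorem). *Let $p$ be a model of the form (1), and let $f$ be any real function of $x$. Then $p$ is a finite convex combination $\sum_k\lambda_kp_k$ of needles such that*

$$p_k(f)=p(f)\quad\text{for every }k.$$

*If $p\in\mathcal C(J)$, the $p_k$ can be taken to be needles of the interactions $J$, with $b=-a$.*

For the consequences, put

$$\chi^*=\max_{A\in\mathcal A}\chi(A),\qquad\rho^*=\max_{A\in\mathcal A}\rho(A),\qquad L=\max_{A\in\mathcal A}\max_i\sum_jA_{ij}.$$

None of these depends on the unary factors. For binary models, $L=\max_i\sum_j|J_{ij}|$.

**Theorem 3** (The worst case). *Every model (1) satisfies:*

1. *$T(p)\le\max_{A\in\mathcal A}\bar T(A)$ and $K(p)\le\max_{A\in\mathcal A}\bar K(A)$.*
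2. *$I_p(u,v)\le\max_{A\in\mathcal A}\langle\sigma_u\sigma_v\rangle_A$.*
3. *$K(p)\le e^{2L\chi^*}$.*

*For binary interactions $J$, each right side in 1 and 2 equals the supremum of the left side over $\mathcal C(J)$. Moreover,*

$$\max_{p\in\mathcal C(J)}\|\mathrm{Cov}(p)\|=\chi^*\le\sup_{p\in\mathcal C(J)}T(p)\le\sup_{p\in\mathcal C(J)}K(p)\le e^{2L\chi^*}. \tag{4}$$

Thus, for bounded $L$, a family of signed classes has bounded $K$ if and only if its balanced subgraphs have bounded susceptibility at zero field. For attractive models, bounds of the type in part 3 are due to [18, 19].

**Corollary 1.** *If $A\le A'$ entrywise for all $A\in\mathcal A$, then $T(p)\le\bar T(A')$ and $K(p)\le\bar K(A')$. In particular, $\bar T$ and $\bar K$ are nondecreasing in every interaction.*

So among all pairwise models of given strengths, with any number of states, the slowest is the Ising ferromagnet in its worst field. The last statement of the corollary is the worst-field analogue of Peres' monotonicity conjecture [20].

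**Theorem 4** (From LBP to the true distribution).

1. *If $\rho^*\le1$, then $K(p)\le e^{4+6L}\,n^{\,8\cosh^2L+3L}$.*
2. *If LBP has a unique fixed point for every zero-field model in $\mathcal C(J)$, then $\rho^*\le1$. Hence the bound in part 1 holds on all of $\mathcal C(J)$.*
3. *For every $\varepsilon>0$, unless $\mathrm{NP}=\mathrm{RP}$, there is no fully polynomial randomized approximation scheme (FPRAS) for $Z$ on binary models with $L\le2$ and $\rho^*\le1+\varepsilon$.*

The hypothesis of part 1 is preserved by conditioning. The usual reduction from counting to sampling therefore gives an FPRAS when $\rho^*\le1$ and $L$ is bounded. No assumption is made on the girth or the degrees, and the critical value $\rho^*=1$ is included. Part 3 is a direct consequence of [21].

### 3.3 Examples

**(Ex. 1)** On the signed graphs classified in [1], each component of a balanced subgraph has at most one cycle. Hence $\rho^*<1$ for all strengths.

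**(Ex. 2)** Take repulsive interactions of arbitrary strengths at most $\beta$ on the line graph of a cubic graph. The condition of [2] covers this class only for $\tanh\beta<1/3$. In contrast, $\rho^*\le1$ for $\tanh\beta\le1/\sqrt3$; see the remark after Lemma 3.

**(Ex. 3)** We consider three classes on infinite lattices. In each, the strengths $\beta_{ij}\in[0,\beta]$ and the unary factors are arbitrary.

* On the triangular and kagome lattices, take the $q$-state antiferromagnet $\psi_{ij}=\exp(-2\beta_{ij}\mathbf 1[x_i=x_j])$, with any $q\ge2$. For $q=2$ this is $J_{ij}=-\beta_{ij}$.
* On the square lattice, take binary variables and $J_{ij}=s_{ij}\beta_{ij}$, where the signs $s_{ij}$ frustrate every face.

**Theorem 5.** *Let $t_*$ be as in the table below. If $\tanh\beta<t_*$, then every model in the class has a unique Gibbs measure. On its finite subgraphs, influences decay exponentially with distance and $K$ is bounded, with constants depending only on $\beta$. If $\tanh\beta>t_*$, all three conclusions fail for some model in the class.*

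| Lattice | $t_*$ | Critical $\tanh\beta$ of the ferromagnet | Range of [17] for equal strengths, $q=2$ |
|---|---|---|---|
| triangular | $(2/\sqrt3-1)^{1/2}\approx0.393$ | $0.268$ | $0.333$ |
| kagome | $(\sqrt2-1)^{1/2}\approx0.644$ | $0.435$ | $0.500$ |
| frustrated square | root of $t+t^2+t^3=1$, $\approx0.544$ | $0.414$ | $0.354$ |

These thresholds are exact for the classes. Individual members can behave better. For example, the Ising antiferromagnet with equal strengths on a line graph, such as the kagome lattice, is tractable at all temperatures [22].

## 4 Proofs: needles as extreme points

### 4.1 Proof of Theorem 2

For $\tau\in\{\pm1\}^V$, let $J^\tau_{ij}=J_{ij}$ if $\tau_i\tau_jJ_{ij}>0$, and $J^\tau_{ij}=0$ otherwise. The models $\mu_{J^\tau,h}$ are exactly the needles with $a=\tau$ and $b=-\tau$.

**Lemma 1.** *Every $p\in\mathcal C(J)$ is a finite convex combination of models $\mu_{J^\tau,h}$ in which $f$ has mean $p(f)$.*

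*Proof.* The set $S=\{\mu\in\mathcal C(J):\mu(f)=p(f)\}$ is a compact subset of a finite-dimensional space. So $p$ is a finite convex combination of extreme points of the convex hull of $S$, and these lie in $S$. Let $\mu=\mu_{J',h}$ be such an extreme point. We show that it has the required form.

Let $\phi$ be a function that is not $\mu$-almost surely zero and satisfies

$$\mu(\phi)=\mu(f\phi)=0. \tag{5}$$

For small $\epsilon>0$, the two measures $(1\pm\epsilon\phi)\mu$ are distinct probability measures. They average to $\mu$, and both give $f$ the mean $p(f)$. By extremality, they cannot both belong to $\mathcal C(J)$.

Put $m_i=\mu(\sigma_i)$ and $c_i=\mathrm{Cov}_\mu(f,\sigma_i)$. Suppose that $c_i=0$ at a free vertex. Then $\phi=\sigma_i-m_i$ satisfies (5), and multiplication by $1\pm\epsilon\phi$ changes only $h_i$. This is impossible, so $c_i\ne0$ at every free vertex. Define $\tau_i=\operatorname{sgn}c_i$ at free vertices and $\tau_i=1$ at frozen ones.

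Now let $ij$ be an edge with two free ends. The function

$$\phi=c_j(\sigma_i-m_i)-c_i(\sigma_j-m_j)$$

satisfies (5) and is not almost surely zero. For either choice of sign, write $1\pm\epsilon\phi=u+v\sigma_i+w\sigma_j$. In both cases $vw=-\epsilon^2c_ic_j$.

A positive function of two spins is the exponential of $\delta\sigma_i\sigma_j$ plus an affine function. Here

$$e^{4\delta}=\frac{u^2-(v+w)^2}{u^2-(v-w)^2}.$$

So $\delta$ has the sign of $-vw$, which is $\tau_i\tau_j$, and $\delta\to0$ as $\epsilon\to0$. Apart from changing two fields, *both* perturbations therefore move $J'_{ij}$ slightly in the direction $\tau_i\tau_j$.

One of them must leave $\mathcal C(J)$. Hence $J'_{ij}$ is the endpoint of its interval in that direction:

$$\tau_i\tau_jJ'_{ij}=\max\{\tau_i\tau_jJ_{ij},0\},\qquad\text{that is,}\qquad J'_{ij}=J^\tau_{ij}.$$

Finally, on an edge with a frozen end, the interaction acts only as a field at the other end. We may reset it to $J^\tau_{ij}$ and adjust that field, without changing $\mu$. $\square$

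*Proof of Theorem 2.* Lemma 1 is the last assertion. For the first, fix a vertex $i$ and let $\pi$ be the marginal of $x_i$. For a probability vector $\pi'$ on the support of $\pi$, the measure $\sum_s\pi'(s)\,p(\cdot\mid x_i=s)$ is the model (1) with $\psi_i$ multiplied by $\pi'/\pi$. This measure is linear in $\pi'$.

The vectors $\pi'$ that preserve the mean of $f$ form a polytope, cut out of a simplex by one linear equation. Its vertices have at most two nonzero entries. Expressing $\pi$ through them decomposes $p$ into models in which $x_i$ takes at most two values, with the same pair factors and the same mean of $f$.

Repeat this at every vertex. Supports only shrink, so in each final piece $x_i\in\{a_i,b_i\}$ for all $i$, where we take $a_i=b_i$ if only one value remains. Such a piece is the image of a binary model with interactions $J^{ab}$ under the map of Definition 1. Apply Lemma 1 to that binary model. Exchanging $a_i$ and $b_i$ wherever $\tau_i=-1$ multiplies $J^{ab}_{ij}$ by $\tau_i\tau_j$, so the resulting pieces are needles. $\square$

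### 4.2 Proof of Theorem 3

We need the conservation of entropy along stochastic localization, due to Chen and Eldan [19]; see also [18]. We recall its short proof.

**Lemma 2.** *Let $C$ be positive semidefinite, and let $A_s$ be the off-diagonal part of $A-sC$, with $A_1\ge0$. Suppose that $\|C^{1/2}\mathrm{Cov}(\mu_{A_s,h})C^{1/2}\|\le\kappa(s)$ for all $h$ and all $s\in[0,1]$. Then*

$$\bar K(A)\le\bar K(A_1)\exp\int_0^1\kappa(s)\,ds .$$

*Proof.* Draw $\sigma$ from $\mu=\mu_{A,h}$, and observe $sC^{1/2}\sigma+B_s$, where $B$ is an independent Brownian motion. The posterior $\mu_s$ has interactions $A_s$ and a random field. It is a martingale satisfying

$$d\mu_s(\sigma)=\mu_s(\sigma)(\sigma-m_s)^{\top}C^{1/2}d\tilde B_s,$$

where $m_s$ is its mean and $\tilde B$ is a Brownian motion.

Fix $f>0$. Let $m_s^f$ be the mean of $f\mu_s/\mu_s(f)$, and put $\Delta_s=C^{1/2}(m_s^f-m_s)$. Itô's formula gives

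$$\frac d{ds}\mathbb E\,\mathrm{Ent}_{\mu_s}f=-\frac12\mathbb E\big[\mu_s(f)\,|\Delta_s|^2\big].$$

Since the hypothesis holds for all fields, $\log\mu_s(\exp(z^\top C^{1/2}(\sigma-m_s)))\le\kappa(s)|z|^2/2$ for all $z$. The variational formula for entropy then yields $\frac12\mu_s(f)|\Delta_s|^2\le\kappa(s)\,\mathrm{Ent}_{\mu_s}f$. By Grönwall's inequality, $\mathrm{Ent}_\mu f\le e^{\int\kappa}\,\mathbb E\,\mathrm{Ent}_{\mu_1}f$. Apply (2) to $\mu_1$, and then use (F1) and $\mathbb E\mu_1=\mu$. $\square$

*Proof of 1.* Given $f>0$, decompose $p$ by Theorem 2. All pieces give $f$ the same mean, so

$$\mathrm{Ent}_pf=\sum_k\lambda_k\mathrm{Ent}_{p_k}f\le\max_kK(p_k)\sum_k\lambda_k\sum_ip_k(\mathrm{Ent}_if)\le\max_kK(p_k)\sum_ip(\mathrm{Ent}_if).$$

The last step is (F1). A needle is a relabeling of $\mu_{A^{ab},h}$, except at vertices with $a_i=b_i$. Those vertices are isolated in $A^{ab}$ and constant in the needle. Hence $K(p_k)\le\bar K(A^{ab})$. The argument for $T$ is identical. $\square$

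*Proof of 2.* Fix two values $\xi,\xi'$ of $x_u$. Change $\psi_u$ so that $x_u$ is uniform on $\{\xi,\xi'\}$. This affects neither $\mathcal A$ nor the two conditional laws.

Apply Theorem 2 with $f=\mathbf 1[x_u=\xi]$. Then $x_u$ is uniform on $\{\xi,\xi'\}$ in every piece of positive weight. Consequently $p(\cdot\mid x_u)=\sum_k\lambda_kp_k(\cdot\mid x_u)$, with the same weights for both values of $x_u$. The bound follows from the convexity of total variation and Theorem 1. $\square$

*Proof of 3.* Let $A\in\mathcal A$ and take $C=A+\mathrm{diag}(\sum_jA_{ij})$. Then $0\preceq C\preceq2LI$ and $A_s=(1-s)A$. By Theorem 1 and the monotonicity of $\chi$, Lemma 2 applies with $\kappa=2L\chi(A)$. Since $\bar K(0)\le1$, we get $\bar K(A)\le e^{2L\chi(A)}$. Now use part 1. $\square$

*Proof of the equalities.* By the last assertion of Theorem 2, the upper bounds hold throughout $\mathcal C(J)$, with the attractive parts of $J$. Conversely, $a_ia_jA^{ab}_{ij}\in\{0,J_{ij}\}$, so every $\mu_{A^{ab},h}$ is gauge equivalent to a member of $\mathcal C(J)$. At zero field, its influences are $\langle\sigma_u\sigma_v\rangle_{A^{ab}}$ and its covariance has norm $\chi(A^{ab})$. This gives equality in 1 and 2.

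For (4), let $f=z^\top x$. Theorems 2 and 1 give $\mathrm{Var}_pf=\sum_k\lambda_k\mathrm{Var}_{p_k}f\le\chi^*|z|^2$. Also $\sum_ip(\mathrm{Var}_if)\le|z|^2$, so $\|\mathrm{Cov}(p)\|\le T(p)$. $\square$

*Proof of Corollary 1.* If $A\le A'$, then $\mu_{A,h}\in\mathcal C(A')$. By Lemma 1 and the proof of part 1, it suffices to bound the constants of the models $\mu_{(A')^\tau,h}$. Such a model is a product of two factors, with the interactions $A'$ induced on $\{\tau_i=1\}$ and on $\{\tau_i=-1\}$. Each factor arises from some $\mu_{A',h'}$, by freezing the other set and compensating the fields. Now use (F3). $\square$

### 4.3 Proof of Theorem 4

By Theorem 3, we may treat each attractive part separately, with a localization adapted to it. This freedom is needed, because $\rho(A)\le1$ does not bound $\chi(A)$. For example, a tree has $\rho=0$ at every temperature.

Assume $\rho(A)<1$. Let $W_{uv}$ be the sum of $\prod_et_e$ over all non-backtracking walks from $u$ to $v$, including the empty walk if $u=v$. For $z\in\mathbb R^V$, let $y$ be the solution of

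$$y_{i\to j}=z_i+\sum_{k\in N_i\setminus j}t_{ki}\,y_{k\to i}. \tag{6}$$

Then $w=Wz$ satisfies $w_i=z_i+\sum_kt_{ki}y_{k\to i}=y_{i\to j}+t_{ij}y_{j\to i}$. The two equations on an edge give $y_{j\to i}=(w_j-t_{ij}w_i)/(1-t_{ij}^2)$. Substituting, we find $W=H^{-1}$, where

$$H_{ii}=1+\sum_{j\in N_i}\frac{t_{ij}^2}{1-t_{ij}^2},\qquad H_{ij}=-\frac{t_{ij}}{1-t_{ij}^2}\quad(i\neq j).$$

This is the matrix in Ihara's formula $\det(I-\mathcal B_A)=\det H\prod_e(1-t_e^2)$ [4]. Non-backtracking bounds on attractive correlations appear in [23]. The next lemma combines such a bound with an allocation of vertices to edges, in the spirit of [3].

**Lemma 3.** *Let $\rho(A)<1$. Suppose that numbers $o_{ij}\ge0$ on the directed edges satisfy*

$$o_{ij}o_{ji}=t_{ij}^2,\qquad d_i:=1-\sum_{j\in N_i}\frac{o_{ij}}{1+o_{ij}}>0 .$$

*Then $\mathrm{Cov}(\mu_{A,h})\preceq\mathrm{diag}(1/d_i)$ for all $h$.*

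*Proof.* Placing each block on the coordinates $i,j$, we have the identity

$$H-\mathrm{diag}(d_i)=\sum_{ij\in E}\frac1{1-t_{ij}^2}\begin{pmatrix}o_{ij}\frac{1+o_{ji}}{1+o_{ij}}&-t_{ij}\\-t_{ij}&o_{ji}\frac{1+o_{ij}}{1+o_{ji}}\end{pmatrix}. \tag{7}$$

Each block has nonnegative diagonal and zero determinant. Hence $W\preceq\mathrm{diag}(1/d_i)$.

Fisher's inequality [10] bounds $\langle\sigma_u\sigma_v\rangle_A$ by the sum of $\prod_e t_e$ over self-avoiding walks from $u$ to $v$, and so by $W_{uv}$. With Theorem 1, this gives

$$\mathrm{Var}(z^\top\sigma)\le\sum_{u,v}|z_u|W_{uv}|z_v|\le\sum_iz_i^2/d_i.\qquad\square$$

*Remark.* In Ex. 2, the edges are partitioned into triangles, two at each vertex. An attractive part keeps at most two edges of each triangle. On these two edges, put $o=t_e/\sqrt3$ at the common end and $o=\sqrt3\,t_e$ at the other ends. If all $t_e<1/\sqrt3$, then $d_i>0$, and the algebraic identity (7) gives $H\succ0$. This persists when $t$ is scaled down. By Ihara's formula, $\mathcal B_A$ has no eigenvalue in $[1,\infty)$, so $\rho(A)<1$ by the Perron–Frobenius theorem. The endpoint follows by continuity.

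*Proof of 1.* Fix $A\in\mathcal A$ and delete the edges with $A_{ij}=0$. We may assume $\rho(A)<1$. Otherwise we treat $(1-\epsilon)A$ and let $\epsilon\to0$, using (F2).

*Step 1: a sparse set of edges.* Solve (6) with $z=(1,\dots,1)$, so that $y\ge1$. Put $o_{ij}=t_{ij}y_{j\to i}/y_{i\to j}$. Then $o_{ij}o_{ji}=t_{ij}^2$ and $o_{ij}/(1+o_{ij})=t_{ij}y_{j\to i}/w_i$. Therefore $d_i=1/w_i>0$.

Let $F$ be the set of edges with $\max\{o_{ij},o_{ji}\}>1$. Since $d_i>0$, each vertex $i$ has at most one neighbor $j$ with $o_{ij}>1$. Thus each component of $(V,F)$ has no more edges than vertices, and so contains at most one cycle.

*Step 2: removing the other edges.* Define

$$C=\sum_{ij\in E\setminus F}\frac{A_{ij}}{t_{ij}}\begin{pmatrix}o_{ij}&t_{ij}\\t_{ij}&o_{ji}\end{pmatrix}.$$

Then $0\preceq C\preceq2\,\mathrm{diag}(C_{ii})$. The interactions $A_s$ equal $A$ on $F$ and $(1-s)A$ off $F$. In particular $\rho(A_s)<1$.

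We have $A_{ij}/t_{ij}\le1+L$, and $o_{ij}\le2o_{ij}/(1+o_{ij})$ off $F$. Hence $C_{ii}\le2(1+L)$. Every covariance matrix of $n$ spins has norm at most $n$, so the norm in Lemma 2 is at most $4(1+L)n$.

For a second bound, put $r_{ij}=\tanh((1-s)A_{ij})/t_{ij}$ off $F$. By the concavity of $\tanh$,

$$1-r_{ij}\ge\frac{s\,A_{ij}}{t_{ij}\cosh^2L}.$$

Apply Lemma 3 to $A_s$, with the numbers $o_{ij}$ on $F$ and $r_{ij}o_{ij}$ off $F$. Since $o_{ij}\le1$ off $F$, the new values of $d_i$ satisfy

$$d_i(s)=d_i+\sum_{j:\,ij\in E\setminus F}\frac{(1-r_{ij})\,o_{ij}}{(1+o_{ij})(1+r_{ij}o_{ij})}\ge d_i+\frac{s\,C_{ii}}{4\cosh^2L}.$$

So the norm in Lemma 2 is also at most $\max_i2C_{ii}/d_i(s)\le8\cosh^2L/s$. We use the first bound for $s\le1/n$ and the second for $s>1/n$. This gives

$$\bar K(A)\le e^{4(1+L)}\,n^{8\cosh^2L}\,\bar K(A_1).$$

*Step 3: the remaining edges.* The interactions $A_1$ live on $F$. By (F2), deleting any set of edges at one vertex changes $\bar K$ by a factor of at most $e^{2L}$.

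Every tree has a vertex whose removal leaves components of at most half its size. Induction and (F3) therefore give $\bar K\le e^{2L\log_2m}$ for a tree with $m$ vertices (compare [24]). A component with a cycle needs one more deletion. Hence $\bar K(A_1)\le e^{2L}n^{3L}$, and Theorem 3 completes the proof. $\square$

*Proof of 2.* This is the familiar instability of the zero solution of (3). Suppose that $\rho(A)>1$ for some $A\in\mathcal A$. The right side of (3) defines a bounded, continuous, increasing map $\Phi$ with $\Phi(0)=0$.

Let $v\ge0$ be a Perron vector of $\mathcal B_A$. For small $\epsilon>0$ we have $\Phi(\epsilon v)\ge\epsilon v$. This follows by linearization where $v$ is positive, and by monotonicity where $v$ vanishes. The iterates of $\epsilon v$ therefore increase to a nonzero fixed point. Since $\mu_{A,0}$ is gauge equivalent to a zero-field member of $\mathcal C(J)$, this contradicts uniqueness. $\square$

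*Proof of 3.* Sly and Sun [21] showed that, unless $\mathrm{NP}=\mathrm{RP}$, there is no FPRAS for the zero-field model $J_{ij}=-\beta$ on cubic graphs when $2\tanh\beta>1$. These models have $\rho^*\le2\tanh\beta$ and $L=3\beta$. Take $\beta$ slightly above $\operatorname{artanh}(1/2)\approx0.549$. $\square$

### 4.4 Proof of Theorem 5

We use a bound that Lis derived from the Kac–Ward formula.

**Lemma 4** ([25], Lemmas 3.3 and 4.1 and the proof of Theorem 2.1(i)). *Let $A$ be attractive interactions on a finite plane graph of maximum degree $D$. Suppose that $r<1$ and angles $\theta_{ij}\in[0,\pi/4]$ on the directed edges satisfy $\sum_j\theta_{ij}\le\pi/2$ at each vertex, and*

$$\tanh^2A_{ij}\le r^2\tan\theta_{ij}\tan\theta_{ji} \tag{8}$$

*on each edge. Then $\langle\sigma_u\sigma_v\rangle_A\le D^2r^{\mathrm{dist}(u,v)-1}/(1-r)$ for $u\ne v$.*

Our angles are half of those in [25]. As noted there, this bound does not require the angles to come from a circle pattern. An inequality in the angle sum suffices, by formula (3.7) of that paper.

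*Proof of Theorem 5 for $\tanh\beta<t_*$.* Write $t_*=\tanh\beta_*$. Let $r<1$ be the larger of $\tanh\beta/\tanh\beta_*$ and $\tanh(\beta/2)/\tanh(\beta_*/2)$. Fix an attractive part $A=A^{ab}$ on a finite subgraph, and extend it by zero. We construct angles for Lemma 4.

By *cells* we mean the triangular faces of the first two lattices and the faces of the square lattice. Put $\omega=\pi/6$ for the triangular lattice, and $\omega=\pi/4$ for the other two. Each cell will propose angles for its own edges, which satisfy (8) and sum to at most $\omega$ at each of its corners.

*Triangular cells.* For both lattices, $t_*^2=\tan\omega\tan(\omega/2)$. Let $v_i=e_{a_i}-e_{b_i}\in\mathbb R^q$, where the $e_s$ are the standard basis vectors. Then $J^{ab}_{ij}=-\frac12\beta_{ij}\,v_i\cdot v_j$, and $v_i\cdot v_j\in\{0,\pm1,\pm2\}$.

If $v_i\cdot v_j=-2$, then $v_j=-v_i$, so the third vector of the triangle cannot have a negative inner product with both. This leaves two cases.

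* One edge has $A=0$. Give it zero angles. Give each of the other two edges the angle $\omega/2$ at their common corner and $\omega$ at its far end. Then (8) holds, because $A\le\beta$.
* All three edges have $A\le\beta/2$. Use the angle $\omega/2$ everywhere. Then (8) follows from $\tanh(\beta_*/2)<\tan(\omega/2)$. Numerically, this reads $0.205<0.268$ for the triangular lattice and $0.365<0.414$ for the kagome lattice.

*Square cells.* The face is frustrated, so one edge has $A=0$. Give it zero angles. On the remaining path $i,j,k,l$, propose

$$\theta_{ij}=\theta_{lk}=\frac\pi4,\qquad\theta_{ji}=\theta_{kl}=\arctan t_*^2,\qquad\theta_{jk}=\theta_{kj}=\arctan t_* .$$

On each of the three edges, the product of tangents is $t_*^2$. The equation $t_*+t_*^2+t_*^3=1$ is equivalent to $\arctan t_*+\arctan t_*^2=\pi/4$, so the corner sums are correct.

Now let $\theta_{ij}$ be the average of the proposals from the cells containing the edge $ij$. Since $\log\tan$ is concave on $(0,\pi/4]$, inequality (8) is preserved. In the three lattices, a vertex lies in $6,2,4$ cells and an edge in $2,1,2$ cells, respectively. In each case this gives $\sum_j\theta_{ij}\le\pi/2$.

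Lemma 4 now gives exponential decay uniformly over $\mathcal A$. Summing over $v$ bounds $\chi^*$ by a constant depending only on $\beta$. Also $L\le6\beta$. Theorem 3 yields the decay of influences and the bound on $K$.

For uniqueness, change the variables on the boundary of a box of radius $R$ around $v$ one at a time, absorbing the others into unary factors. In total, the law of $x_v$ changes by $O(Rr^R)$. The same holds after conditioning on finitely many other variables. By the chain rule, all Gibbs measures have the same finite-dimensional marginals. $\square$

*Proof of Theorem 5 for $\tanh\beta>t_*$.* Use the unary factors to restrict every variable to the same two states, with zero field. We keep strength $\beta$ on a balanced subgraph and set the other strengths to zero. After a gauge transformation, the model is attractive. Put $t=\tanh\beta$. We use the classical critical points of planar Ising models [26].

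* *Triangular lattice.* Keep the edges that meet one of the three sublattices. This is the dice lattice. Summing out its vertices of degree three gives a triangular lattice with interaction $\gamma$, where $e^{2\gamma}=2\cosh2\beta-1$. The critical point $e^{4\gamma}=3$ corresponds to $t^2=2/\sqrt3-1$.
* *Kagome lattice.* Keep the edges that meet one of the three sublattices. This is the square lattice with every edge subdivided, which is critical at $t^2=\sqrt2-1$.
* *Square lattice.* Choose a gauge in which the repulsive edges are the horizontal edges of every second row, and delete them. Summing out those rows gives a square lattice whose interactions have hyperbolic tangents $t$ and $t^2$. It is critical at $t+t^2+t^3=1$.

For $t>t_*$, each of these models has several Gibbs measures and long-range order. So its influences do not decay, and its susceptibility on finite boxes is unbounded. Since $\chi\le T\le K$ at zero field, $K$ is unbounded as well. $\square$

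## 5 Concluding remarks

The balanced subgraphs that decide the uniqueness of LBP in [1] also decide the worst case of the true distribution, for all strengths. The transfer in Theorem 3(1) used only concavity, so it applies equally to Gibbs samplers that update arbitrary weighted blocks.

The fields in the needles cannot be dropped. Take a path of three vertices with interactions $\beta$ and fields $(\beta/3,-2\beta/3,\beta/3)$. The two constant configurations have equal weight. Every configuration with exactly two plus spins has relative weight $e^{-8\beta/3}$. Thus $T$ is at least of order $e^{8\beta/3}$, whereas at zero field it is of order $e^{2\beta}$. In particular, Corollary 1 does not settle Peres' conjecture at zero field.

Theorem 4 gives an efficient sampler, but makes no claim about the accuracy of the LBP beliefs. Its dependence on $L$ cannot be removed for the Gibbs sampler, as one strong edge shows. We do not know whether another algorithm handles $\rho^*\le1$ with unbounded strengths. We also leave open Gibbs uniqueness at $\tanh\beta=t_*$, and a decomposition for factors of three or more variables.
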